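# The exact norm threshold of the relaxed generalized Newton iteration method for relaxation parameters outside (3/2, 5/2)

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed generalized Newton (RGN) iteration method of Cao, Shi and Zhu for $Ax-B|x|=b$ depends on a parameter $\theta\ge0$. It is known to converge when $\|A^{-1}\|_2\|B\|_2<1/(1+2\theta)$. For every $\theta\notin(3/2,5/2)$ we determine the largest dimension-independent constant $r_*(\theta)$ such that $\|A^{-1}B\|_2<r_*(\theta)$ guarantees convergence from every starting point. For $0<\theta\le3/2$ it is given by an explicit scalar equation; for example, $r_*(1/2)=\tanh(\pi/4)$. For $\theta\ge5/2$ it equals $1/(2\theta-1)$. On the remaining interval we determine it within a factor $17/15$. Under our bounds the convergence is R-linear, with constants independent of the dimension. We also weaken the known condition on $(A-\theta BD)^{-1}$, where $D$ ranges over the diagonal sign matrices, for $0<\theta\le3$. For $0\le\theta\le1$ we prove convergence under the sharp componentwise condition $\rho(|A^{-1}B|)<1/(1+\theta)$.

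**Keywords:** generalized absolute value equations; Newton method; relaxation; global convergence; sharp threshold

**Mathematics Subject Classification:** 65F10, 65H10

## 1. Introduction

We study the generalized absolute value equations (GAVE)
$$Ax-B|x|=b,\tag{1.1}$$
with $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and the absolute value taken componentwise. The choice $B=I$ gives the absolute value equations (AVE). A linear complementarity problem (LCP) with matrix $H$ takes the form (1.1) with $A=H+I$ and $B=H-I$. Further applications and methods are surveyed in [1].

Let $D(x)=\operatorname{diag}(\operatorname{sign}(x))$, where $\operatorname{sign}(0)=0$. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $\{-1,0,1\}$. Cao, Shi and Zhu [2] introduced the relaxed generalized Newton (RGN) iteration method
$$(A-\theta BD(x^k))x^{k+1}=b+(1-\theta)B|x^k|,\qquad k=0,1,2,\dots,\tag{1.2}$$
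with $\theta\ge0$. It is the Picard method [3] for $\theta=0$ and the generalized Newton (GN) method [4] for $\theta=1$. Together with a hypothesis that makes (1.2) well defined, Theorems 3.1 and 3.2 of [2] give global linear convergence if
$$\|(A-\theta BD)^{-1}\|_2\|B\|_2<\frac1{1+\theta}\quad\text{for all }D\in\mathcal D,\tag{1.3}$$
or if
$$\|A^{-1}\|_2\|B\|_2<\frac1{1+2\theta}.\tag{1.4}$$

Most related work concerns $\theta=1$. Mangasarian [4] required $\|A^{-1}\|_2<1/4$ for the AVE. The constant $1/3$ was obtained by Griewank, Bernt, Radons and Streubel [5] in every $p$-norm, and by Bello Cruz, Ferreira and Prudente [6] in the $2$-norm. Guo [7] treated $\rho(|A^{-1}|)<1/3$, where $\rho$ is the spectral radius. Convergence for $\|A^{-1}B\|_\infty<1/2$ is proved in [5], and Radons and Rump [8] extend it to further matrix classes. The paper [5] also contains cycles in which $A^{-1}B$ is a multiple of a cyclic shift. For $\theta\ne0,1$ we know of no improvement of the constants in (1.3) and (1.4).

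We call the RGN method *globally convergent* for $(A,B)$ if, for all $b$ and $x^0$, it is well defined and converges to a solution of (1.1). Let $r_*(\theta)$ be the supremum of all $r$ such that this holds, in every dimension, whenever $A$ is nonsingular and $\|A^{-1}B\|_2<r$. For $0<\theta\le3/2$, let $\gamma_\theta$ be the root $\gamma\in(1+\theta,1+2\theta)$ of
$$\int_0^{2\pi}\frac{(\gamma-\theta s)^2-1}{\gamma^2-1+\theta(1-\theta)s^2}\,d\omega=0,\qquad s=2\sin\frac\omega2.\tag{1.5}$$
We will see that this root exists and is unique. For the other parameters put
$$\gamma_0=1,\qquad \gamma_\theta=1+\tfrac65\theta\quad(\tfrac32<\theta<\tfrac52),\qquad\gamma_\theta=2\theta-1\quad(\theta\ge\tfrac52).$$

In this paper we prove that
$$r_*(\theta)\ge1/\gamma_\theta\ \text{ for all }\theta\ge0,\qquad r_*(\theta)=1/\gamma_\theta\ \text{ for }\theta\notin(3/2,5/2).$$
This improves (1.4) for every $\theta>0$. The proofs in [2] show that each step reduces the error. We instead estimate the whole trajectory, and obtain an R-linear bound from the start and a Q-linear bound after finitely many steps. We also enlarge the constant in (1.3) for $0<\theta\le3$, and we find the sharp bound on $\rho(|A^{-1}B|)$ for $0\le\theta\le1$.

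The general technique of measuring trajectories with a frequency weight comes from the multiplier theory of Zames and Falb [9] and from integral quadratic constraints [10], which were applied to optimization algorithms in [11]. The Newton step is discontinuous, so we prove the required inequality directly.

Section 2 collects basic properties of the method and of $\gamma_\theta$. Section 3 contains the convergence theorems. Section 4 constructs the examples that prove sharpness, and Section 5 lists what remains open.

## 2. The relaxed generalized Newton iteration method

Let $A$ be nonsingular, $S=A^{-1}B$ and $c=A^{-1}b$. Then (1.2) reads
$$x^{k+1}=c+Sy^k,\qquad y^k=D(x^k)\big((1-\theta)x^k+\theta x^{k+1}\big)=|x^k|+\theta D(x^k)(x^{k+1}-x^k).\tag{2.1}$$
If $W$ is a positive diagonal matrix, then $Wx^k$ satisfies (2.1) with $WSW^{-1}$ and $Wc$ in place of $S$ and $c$. We refer to this change as scaling.

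**Theorem 2.1.** *Let $\|\cdot\|$ be the $2$-norm or the $\infty$-norm, and suppose that $r=\|S\|<1/\max\{1,2\theta-1\}$. Then (1.1) has a unique solution $x^*$, and every RGN sequence is well defined and bounded. If $x^k\to x^*$, then for all large $k$*
$$\|x^{k+1}-x^*\|\le\chi\|x^k-x^*\|,\qquad\chi=\frac{|1-\theta|r}{1-\theta r}<1.\tag{2.2}$$

*Proof.* The map $x\mapsto c+S|x|$ is a contraction. Since $\max\{1,2\theta-1\}=\theta+|1-\theta|$, we have $\theta r<1$ and $\chi<1$. Hence $I-\theta SD$ is nonsingular for $D\in\mathcal D$, and $\|x^{k+1}\|\le\|c\|/(1-\theta r)+\chi\|x^k\|$. This gives boundedness.

If $x^k\to x^*$, then $D(x^k)x^*=|x^*|$ for large $k$. The errors $e^k=x^k-x^*$ then satisfy $e^{k+1}=SD(x^k)((1-\theta)e^k+\theta e^{k+1})$, which gives (2.2). □

For $\omega\in[0,2\pi]$ put $z=e^{\mathrm i\omega}$, so that $s=|z-1|$. We write $\langle F\rangle=\frac1{2\pi}\int_0^{2\pi}F\,d\omega$, and $F_k=\langle Fz^k\rangle$ for the Fourier coefficients of a function $F$. Given $\theta$ and $\gamma$, set
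$$L=1-\theta+\theta z,\qquad\beta=\theta(1-\theta),\qquad\alpha=\gamma^2-1+2\beta,$$
$$\Delta=\gamma^2-|L|^2=\gamma^2-1+\beta s^2=\alpha-\beta(z+\bar z).$$
We have
$$2\operatorname{Re}\big((z-1)\bar L\big)=(2\theta-1)s^2,\qquad\min_\omega\Delta=\alpha-2|\beta|=\gamma^2-\max\{1,2\theta-1\}^2.\tag{2.3}$$
The integrand in (1.5) is
$$R=\frac{(\gamma-\theta s)^2-1}{\Delta}=1-\theta\,\frac{2\gamma s-(2\theta-1)s^2}{\Delta}.\tag{2.4}$$

**Lemma 2.1.** *For $0<\theta\le3/2$, equation (1.5) has a root in $(1+\theta,1+2\theta)$.*

*Proof.* By (2.3), $\Delta>0$ for $\gamma\ge1+\theta$, so $\langle R\rangle$ is continuous in $\gamma$ there. At $\gamma=1+2\theta$ we have $R>0$ for $s<2$. At $\gamma=1+\theta$, expansion gives
$$R=\frac{1-s^2}{1+2s^2}-\frac{(1+\theta)s(1-s)^2(2-s)}{(1+2s^2)(2+\theta+(1-\theta)s^2)}.$$
The first fraction has mean zero, because $\langle(1+2s^2)^{-1}\rangle=\langle(5-4\cos\omega)^{-1}\rangle=1/3$. The second is positive almost everywhere. Thus $\langle R\rangle$ changes sign. □

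Until Theorem 4.1, which proves uniqueness, $\gamma_\theta$ denotes any one such root. We will also use the following consequence of $\gamma^2-1>\theta(2+\theta)$:
$$\gamma^2-1\ge7|\beta|\qquad(1<\theta\le3/2,\ \gamma=\gamma_\theta).\tag{2.5}$$

**Remark 2.1.** For $\theta=1/2$ we have $R=1-\gamma s/(\gamma^2-\cos^2(\omega/2))$, so $\langle R\rangle=1-\frac4\pi\operatorname{artanh}(1/\gamma)$. Hence $1/\gamma_{1/2}=\tanh(\pi/4)$. For $\theta=1$, equation (1.5) becomes $\gamma+1/\gamma=8/\pi$.

## 3. Convergence analysis

We first prove an inequality for one coordinate of (2.1), and then derive the convergence conditions.

### 3.1. An inequality for scalar sequences

A *weight* is a function $M=-\sum_{l\in\mathbb Z}\mu_lz^l$ with summable coefficients such that $\mu_l=\mu_{-l}>0$ for $l\ne0$ and $\sum_l\mu_l=0$. Equivalently, $M=\sum_{l\ge1}\mu_l|z^l-1|^2$. We use
$$M^{(1)}=s,\qquad M^{(2)}=\frac{169s^2}{98+60s^2}=\frac{169}{60}(1-P),\qquad P=\frac{49}{49+30s^2}=\frac7{13}\sum_l\Big(\frac3{10}\Big)^{|l|}z^l.$$
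Both weights satisfy
$$s^2/2\le M\le2.\tag{3.1}$$
For $M^{(1)}$ we have $\mu_l=4/(\pi(4l^2-1))$ for all $l$. For $M^{(2)}$ we have $\mu_0=-13/10$ and $\mu_l=\frac{91}{60}(\frac3{10})^l$ for $l\ge1$. Table 1 follows from these formulas.

**Table 1.** The ratios $|\mu_{l-1}\pm\mu_{l+1}|/\mu_l$.

| Weight, sign | $l=1$ | $l=2$ | $l\ge3$ |
|---|---|---|---|
| $M^{(1)}$, $+$ | $14/5$ | $38/7$ | $\le10/3$ |
| $M^{(1)}$, $-$ | $16/5$ | $32/7$ | $\le16/9$ |
| $M^{(2)}$, $+$ | $179/70$ | $109/30$ | $109/30$ |
| $M^{(2)}$, $-$ | $221/70$ | $91/30$ | $91/30$ |

Call a real sequence $(u_k)_{k\in\mathbb Z}$ *almost constant* if it equals one number $u_\infty$ for all but finitely many $k$. Put $\hat u=\sum_k(u_k-u_\infty)z^{-k}$. For such sequences define
$$[u,v]_M=\sum_{i<j}\mu_{j-i}(u_i-u_j)(v_i-v_j)=\langle M\hat u\bar{\hat v}\rangle,\qquad[u]_M=[u,u]_M^{1/2}.$$
Then $[\cdot]_M$ is a shift-invariant seminorm that vanishes on constants. If $v$ has finite support, then $[u,v]_M=-\sum_{i,j}\mu_{j-i}u_iv_j$, and this sum converges absolutely. Finally, set
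$$R^M=1-\theta\,\frac{\gamma(M+s^2/M)-(2\theta-1)s^2}{\Delta}.$$
For $M=s$ this is the function $R$ in (2.4).

**Lemma 3.1.** *Let $\theta,\gamma>0$ with $\Delta>0$ almost everywhere. Let $x$ be almost constant with $x_\infty\ge0$. Choose $d_k\in\{-1,1\}$ with $d_kx_k=|x_k|$, and put $y_k=d_k((1-\theta)x_k+\theta x_{k+1})$ and $\epsilon_k=d_{k-1}d_k$. Then there are finitely supported sequences $g,h\ge0$ such that, for every weight $M$ with bounded $R^M$,*
$$\gamma^2[x]_M^2-[y]_M^2\ \ge\ \frac\gamma\theta\sum_{i,j}R^M_{i-j}(g_ig_j+h_ih_j)+2\sum_{i<j,\ x_ix_j<0}C^M_{ij}|x_ix_j|,\tag{3.2}$$
*where, with $l=j-i$,*
$$C^M_{ij}=\big(\gamma^2+(1-\theta)^2+\epsilon_i\epsilon_j\theta^2\big)\mu_l+\beta(\epsilon_j\mu_{l-1}+\epsilon_i\mu_{l+1}).$$

*Proof.* We omit the subscript $M$. Let $p$ and $q$ be the positive and negative parts of $x$, so $x=p-q$ and $q$ has finite support. Define $(Tu)_k=(1-\theta)u_k+\theta\epsilon_{k+1}u_{k+1}$. Then $y=Tp+Tq$. With $Q(u)=\gamma^2[u]^2-[Tu]^2$,
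$$\gamma^2[x]^2-[y]^2=Q(p)+Q(q)-2\big(\gamma^2[p,q]+[Tp,Tq]\big).$$
The unit sequences $\delta_j$ satisfy $T\delta_j=(1-\theta)\delta_j+\theta\epsilon_j\delta_{j-1}$. Hence $-\gamma^2[\delta_i,\delta_j]-[T\delta_i,T\delta_j]=C^M_{ij}$ for $i<j$. This accounts for the last sum in (3.2).

To estimate $Q(p)$, put $g_k=\theta(1-\epsilon_{k+1})p_{k+1}\ge0$. This sequence has finite support, and $\widehat{Tp}=L\hat p-\hat g$. If $g_k>0$, then $d_{k+1}=1$ and $d_k=-1$. In that case $p_k=0$ and $g_k=2\theta(p_{k+1}-p_k)$. Therefore
$$\sum_kg_k\big(g_k-2\theta(p_{k+1}-p_k)\big)=0.$$
Add $\gamma/\theta$ times this sum to $Q(p)$, and write $V=ML-\gamma(z-1)$. Parseval's identity and completion of the square give
$$\begin{aligned}Q(p)&=\Big\langle M\Delta|\hat p|^2+2\operatorname{Re}(V\hat p\bar{\hat g})+\Big(\frac\gamma\theta-M\Big)|\hat g|^2\Big\rangle\\&\ge\Big\langle\Big(\frac\gamma\theta-M-\frac{|V|^2}{M\Delta}\Big)|\hat g|^2\Big\rangle.\end{aligned}$$
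By (2.3), $|V|^2=M^2|L|^2-\gamma(2\theta-1)Ms^2+\gamma^2s^2$. The last mean therefore equals
$$\frac\gamma\theta\langle R^M|\hat g|^2\rangle=\frac\gamma\theta\sum_{i,j}R^M_{i-j}g_ig_j.$$
The same argument applies to $q$, with $h_k=\theta(1-\epsilon_{k+1})q_{k+1}$. □

The coefficients $C^M_{ij}$ are linear in $M$. They are nonnegative provided that, for both signs,
$$E_\pm\mu_l\ge|\beta|\,|\mu_{l-1}\pm\mu_{l+1}|\quad(l\ge1),\qquad E_\pm=\gamma^2+(1-\theta)^2\pm\theta^2.\tag{3.3}$$

**Lemma 3.2.** *Suppose that $\theta\ge0$ and $\gamma=\gamma_\theta$, or that $0\le\theta\le5/2$ and $\gamma=1+6\theta/5$. There is a weight $M$ satisfying (3.1) such that every almost constant sequence $x$ satisfies*
$$[y]_M\le\gamma[x]_M,\qquad\text{where } y_k=\operatorname{sign}(x_k)\big((1-\theta)x_k+\theta x_{k+1}\big).\tag{3.4}$$

*Proof.* For $\theta=0$ we have $y=|x|$, and (3.4) holds with $\gamma=1$ for every weight. Let $\theta>0$. Replacing $x$ by $-x$ does not change $y$, so assume $x_\infty\ge0$. The sequence $y$ is the average of the two sequences obtained by replacing $\operatorname{sign}(0)$ by $1$ and by $-1$. It therefore suffices to treat the sequences in Lemma 3.1.

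*Case 1: $0<\theta\le3/2$ and $\gamma=\gamma_\theta$.* Take $M=s$. Since $\gamma>1+\theta$, we have $E_\pm\ge2+\theta^2$. For $\theta\le1$ we have $|\beta|\le1/4$, and for $\theta>1$ we have $|\beta|\le\min\{3/4,\theta^2/3\}$. In both cases $E_\pm\ge\frac{17}3|\beta|$. Since $17/3>38/7$, Table 1 gives (3.3).

It remains to prove $R_k\ge0$ for all $k$. We have $R_{-k}=R_k$, and (1.5) says that $R_0=0$. Let $N=\Delta R=(\gamma-\theta s)^2-1$. Its coefficients are
$$N_1=2\gamma\theta\mu_1-\theta^2,\qquad N_k=2\gamma\theta\mu_k>0\quad(k\ge2).$$
Thus $N_1/N_2=5-15\pi\theta/(8\gamma)$. This exceeds $1$ because $\theta/\gamma<3/5$.

On bounded sequences indexed by $k\ge1$, define $(Ju)_k=u_{k-1}+u_{k+1}$ with $u_0=0$. Put $\mathbf R=(R_k)_{k\ge1}$ and $\mathbf N=(N_k)_{k\ge1}$. Because $R_0=0$, we have $(\alpha I-\beta J)\mathbf R=\mathbf N$. Since $\|J\|_\infty\le2$ and $\alpha>2|\beta|$,
$$\mathbf R=\alpha^{-2}\sum_{m\ge0}(\beta/\alpha)^{2m}J^{2m}(\alpha I+\beta J)\mathbf N.$$
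So it suffices to show $(\alpha I+\beta J)\mathbf N\ge0$. This is clear for $\theta\le1$, where $\beta\ge0$. For $\theta>1$ we have $\theta/\gamma>1/3$, so $1<N_1/N_2<4$. Together with $N_3/N_2=3/7$ and Table 1, this gives $J\mathbf N\le5\mathbf N$. By (2.5), $\alpha\ge5|\beta|$, and the claim follows.

*Case 2: $\theta\ge5/2$ and $\gamma=2\theta-1$.* Take $M=(M^{(1)}+9M^{(2)})/10$, and form the same convex combination of the inequalities (3.2) for $M^{(1)}$ and $M^{(2)}$. Here $\Delta=|\beta|(4-s^2)$. With $\kappa=(2\theta-1)/(\theta-1)\le8/3$, substitution gives
$$R^{M^{(1)}}=1-\kappa+\frac{2\kappa}{2+s},\qquad R^{M^{(2)}}=1-\frac{109}{169}\kappa+\frac\kappa2P.$$
The Fourier coefficients of $P$ are positive. Those of $1/(2+s)$ are nonnegative, by the Neumann series for
$$2+s=\Big(2+\frac4\pi\Big)-\sum_{l\ne0}\frac{4z^l}{\pi(4l^2-1)}.$$
Hence both functions $R^{M^{(1)}}$ and $R^{M^{(2)}}$ have nonnegative coefficients at all nonzero indices. Since $\langle1/(2+s)\rangle=1/\pi$ and $\langle P\rangle=7/13$, the combined coefficient at index zero is
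$$1-\frac\kappa{10}\Big(1-\frac2\pi+9\cdot\frac{127}{338}\Big)>1-\frac83\cdot0.3746>0.$$

Next, $E_+=2+6|\beta|$ and $E_-=(4-2/\theta)|\beta|\ge\frac{16}5|\beta|$. By Table 1, each of the two weights satisfies (3.3), except possibly for the minus sign at $l=2$. There the quantity $\frac{16}5\mu_2-|\mu_1-\mu_3|$ equals $-64/(175\pi)>-0.12$ for $M^{(1)}$ and $91/4000>0.02$ for $M^{(2)}$. As $9\cdot0.02>0.12$, the weight $M$ satisfies (3.3). This proves (3.4).

*Case 3: $0<\theta<5/2$ and $\gamma=1+6\theta/5$.* Keep the weight of Case 2. For fixed $x$, the sequence $y$ is affine in $\theta$, so $[y]_M$ is convex in $\theta$. It is at most $[x]_M$ at $\theta=0$ and at most $4[x]_M$ at $\theta=5/2$. Interpolation gives (3.4). □

### 3.2. General sufficient convergence conditions

Every pair $(\theta,\gamma)$ in Lemma 3.2 satisfies
$$\gamma\ge\max\{1+\theta,2\theta-1\}\ge3\theta/2.\tag{3.5}$$

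**Theorem 3.1.** *Let $\theta\ge0$, $\gamma=\gamma_\theta$, and let $A$ be nonsingular. If*
$$r=\|A^{-1}B\|_2<1/\gamma,$$
*then the RGN method is globally convergent to the unique solution $x^*$ of (1.1), and*
$$\|x^k-x^*\|_2\le K(1-K^{-2})^{k/2}\|x^0-x^*\|_2,\qquad K=\frac8{(1-r)(1-\gamma r)}.\tag{3.6}$$
*The estimate (2.2) holds for all large $k$. For $\theta\le5/2$, the same statements hold with $\gamma=1+6\theta/5$. They also hold with $r=\|WA^{-1}BW^{-1}\|_2$ and the norm $\|W\cdot\|_2$, for any positive diagonal matrix $W$.*

*Proof.* By scaling, assume $W=I$. By (3.5) and Theorem 2.1, the errors $e^k=x^k-x^*$ are well defined and bounded. From (2.1),
$$e^{k+1}=S\big(|x^k|-|x^*|+\theta D(x^k)(e^{k+1}-e^k)\big).$$
Hence $\|e^k\|_2\le r\|e^k\|_2+(1+\theta r)\|e^{k+1}-e^k\|_2$, and so
$$\|e^k\|_2\le\frac2{1-r}\|e^{k+1}-e^k\|_2.\tag{3.7}$$

Fix $m\ge1$. Let $\tilde x^k=x^k$ for $0\le k\le m$, and $\tilde x^k=x^*$ for all other $k\in\mathbb Z$. Put
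$$\tilde e^k=\tilde x^k-x^*,\qquad f^k=|\tilde x^k|-|x^*|+\theta D(\tilde x^k)(\tilde x^{k+1}-\tilde x^k).$$
Take $M$ from Lemma 3.2, and extend $[\cdot]_M^2$ to vector sequences by summing over the coordinates. The definition of the seminorm gives $[Sf]_M\le r[f]_M$. Lemma 3.2, applied to each coordinate, gives $[f]_M\le\gamma[\tilde e]_M$.

The difference $\tilde e^{k+1}-Sf^k$ vanishes unless $k=-1$ or $k=m$. At $k=-1$ its norm is at most $(1+\theta r)\|e^0\|_2\le2\|e^0\|_2$. At $k=m$ its norm is at most $(1+\theta)r\|e^m\|_2\le\|e^m\|_2$. Since $[\delta_k]_M^2=\langle M\rangle\le2$, shift invariance and the triangle inequality yield
$$(1-\gamma r)[\tilde e]_M\le\sqrt2\,\big(2\|e^0\|_2+\|e^m\|_2\big).$$
By (3.1), $\sum_k\|\tilde e^{k+1}-\tilde e^k\|_2^2\le2[\tilde e]_M^2$. Combining this with (3.7), we obtain
$$\Big(\sum_{k=0}^{m-1}\|e^k\|_2^2\Big)^{1/2}\le K\Big(\|e^0\|_2+\frac12\|e^m\|_2\Big).$$
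The right side is bounded in $m$. Thus the series converges and $e^m\to0$. Letting $m\to\infty$ gives $\sum_{k\ge0}\|e^k\|_2^2\le K^2\|e^0\|_2^2$.

Apply this with $x^k$ as the starting point. The tails $\Sigma_k=\sum_{j\ge k}\|e^j\|_2^2$ then satisfy $\Sigma_k\le K^2\|e^k\|_2^2$. Hence $\Sigma_{k+1}\le(1-K^{-2})\Sigma_k$, which proves (3.6). Finally, (2.2) follows from Theorem 2.1. □

The next theorem is the counterpart of (1.3). Its proof combines a separation argument familiar from diagonal scaling in robust control [12] with Gaussian averaging, as used in semidefinite relaxation [13].

**Theorem 3.2.** *Let $\theta\ge0$. Suppose that, for every $D\in\mathcal D$, the matrix $A-\theta BD$ is nonsingular and*
$$\|(A-\theta BD)^{-1}B\|_2<\frac1{\sigma_\theta},\qquad\sigma_\theta=\Big(\gamma_\theta^2-\frac4\pi\theta\gamma_\theta+\theta^2\Big)^{1/2}.\tag{3.8}$$
*Then $\|WA^{-1}BW^{-1}\|_2<1/\gamma_\theta$ for some positive diagonal matrix $W$. In particular, the RGN method is globally and R-linearly convergent.*

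*Proof.* Taking $D=0$ shows that $A$ is nonsingular. Write $\gamma=\gamma_\theta$. Let $\mathcal K\subset\mathbb R^n$ be the set of diagonals of the matrices $\gamma^2SYS^T-Y$, where $Y$ is symmetric positive semidefinite with trace $1$. This set is compact and convex.

We first show that $\mathcal K$ contains no nonnegative vector. Otherwise, let $\eta$ be a centered Gaussian vector with the corresponding covariance $Y$, and let $\xi=S\eta$. The standard deviations $a_i$ of $\eta_i$ and $t_i$ of $\xi_i$ satisfy $a_i\le\gamma t_i$. In particular, $\sum_it_i^2>0$.

For every $D\in\mathcal D$ we have $\xi=(A-\theta BD)^{-1}B(\eta-\theta D\xi)$. For each realization choose $D_{ii}=\pm1$ with $D_{ii}\xi_i\eta_i\ge0$. If $\nu$ is the largest of the norms in (3.8), then
$$\|\xi\|_2^2\le\nu^2\sum_i(|\eta_i|-\theta|\xi_i|)^2.$$
For jointly Gaussian standard variables with correlation $\varrho$, the mean absolute value of their product is $\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)\ge\frac2\pi$; see [14]. Taking expectations gives
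$$\sum_it_i^2\le\nu^2\sum_i\Big(a_i^2-\frac4\pi\theta a_it_i+\theta^2t_i^2\Big)\le\nu^2\sigma_\theta^2\sum_it_i^2.$$
For the last step, each summand is convex in $a_i\in[0,\gamma t_i]$. Its maximum is at $a_i=\gamma t_i$, because $\gamma\ge4\theta/\pi$ by (3.5). This contradicts $\nu\sigma_\theta<1$.

Strict separation of $\mathcal K$ from the nonnegative orthant now gives $w\ge0$ with $w^Tu<0$ for all $u\in\mathcal K$. By compactness we may take $w>0$. Put $W=\operatorname{diag}(\sqrt{w_i})$. Choosing $Y=vv^T$ shows that $\gamma\|WSv\|_2<\|Wv\|_2$ for every unit vector $v$. Theorem 3.1 completes the proof. □

For $\theta=1$, convergence under the following condition is known, by scaling, from the $\infty$-norm result in [5, 8].

**Theorem 3.3.** *Let $0\le\theta\le1$ and let $A$ be nonsingular. If $\rho(|A^{-1}B|)<1/(1+\theta)$, then the RGN method is globally and R-linearly convergent.*

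*Proof.* Choose $r$ with $\rho(|S|)<r<1/(1+\theta)$, and let $\mathbf 1$ be the vector of ones. The positive vector $u=(rI-|S|)^{-1}\mathbf 1$ satisfies $|S|u<ru$. After scaling we may therefore assume $\|S\|_\infty<r$. By Theorem 2.1 the iterates are well defined, and $\Omega_m=\sup_{k,l\ge m}\|x^k-x^l\|_\infty$ is finite.

Fix a coordinate $i$. If all $x_i^k$ with $k\ge m$ have the same nonzero sign, then (2.1) puts the corresponding $y_i^k$ in an interval of length $\Omega_m$. Otherwise $|x_i^k|\le\Omega_m$ for all $k\ge m$, and then $y_i^k\in[-\theta\Omega_m,\Omega_m]$. Consequently,
$$\Omega_{m+1}\le r(1+\theta)\Omega_m.$$
So $x^k$ converges R-linearly. Since $y^k-|x^k|\to0$, its limit solves (1.1). □

### 3.3. The symmetric positive definite case

If $A$ is symmetric positive definite, then $\|A^{-1}B\|_2\le\|B\|_2/\lambda_{\min}(A)$. Theorem 3.1 therefore lowers the factor $1+2\theta$ in [2, Theorem 3.3] to $\gamma_\theta$.

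**Corollary 3.1.** *Let $\theta\ge0$ and let $A$ be symmetric positive definite. If $\lambda_{\min}(A)>\gamma_\theta\|B\|_2$, then the RGN method is globally and R-linearly convergent.*

All examples below have $A=I$, so this factor is optimal for $\theta\notin(3/2,5/2)$.

## 4. Examples and sharpness

In this section we construct periodic RGN sequences. Example 4.2 adapts the cyclic shift example of [5]. Example 4.3 uses general circulant matrices. Cycles built from Fourier modes were used for the heavy-ball method in [15].

**Example 4.1.** Let $\theta>1$, $n=1$, $A=1$, $B=1/(2\theta-1)$ and $b=1-B$. For $x^k>0$, the iteration (1.2) reads $x^{k+1}-1=-(x^k-1)$. It cycles between $1/2$ and $3/2$. Hence $r_*(\theta)\le1/(2\theta-1)$.

For an $n$-periodic real sequence $v$, put
$$w_k=\operatorname{sign}(v_k)\big((1-\theta)v_k+\theta v_{k+1}\big),\qquad x^k=(v_{k+i})_{i=0}^{n-1},\qquad y^k=(w_{k+i})_{i=0}^{n-1}.\tag{4.1}$$
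Suppose that $\theta\|B\|_2<1$ and that $b=x^{k+1}-By^k$ does not depend on $k$. By (2.1), $(x^k)$ is then the RGN sequence for $(I,B,b)$ starting at $x^0$. It does not converge unless $v$ is constant.

**Example 4.2.** Let $\theta>0$. Choose $\lambda<2$ close to $2$, and then $n$ large, so that
$$\tau=1-\theta+\theta\lambda>\theta,\qquad a=1-\frac\theta2(2-\lambda-\lambda^{1-n})\in(1/\lambda,1).$$
Put $v_k=a-\lambda^{k-n}$ for $1\le k\le n$, and extend periodically. Then $v_n<0<v_k$ for $1\le k<n$. Substitution in (4.1) gives $w_k=a-\tau\lambda^{k-n}$ for $1\le k\le n$; at $k=n$ this uses the definition of $a$. Thus $v_k=w_k/\tau+(1-1/\tau)a$ for all $k$.

We obtain a cycle with $B=\Pi/\tau$ and $b=(1-1/\tau)a\mathbf 1$, where $(\Pi y)_i=y_{i+1}$ cyclically. Here $\|B\|_2=\rho(|B|)=1/\tau$, which tends to $1/(1+\theta)$ as $\lambda\to2$. Hence $r_*(\theta)\le1/(1+\theta)$, and the constant in Theorem 3.3 is optimal for $0<\theta\le1$.

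**Example 4.3.** Let $0<\theta\le3/2$ and $\gamma=\gamma_\theta$. We construct cycles with $\|B\|_2\to1/\gamma$. Define
$$\zeta=-\mathrm ie^{-\mathrm i\omega/2},\qquad X=\frac{\gamma\zeta-\bar L}\Delta.$$
The function $X$ is smooth on $[0,2\pi]$. It satisfies $X(2\pi-\omega)=\overline{X(\omega)}$, so its coefficients $X_k$ are real. Also $LX-1=-\gamma\zeta\bar X$ and $|X|\ge(\gamma-|L|)/\Delta\ge1/(2\gamma)$. Hence
$$|LX-1|=\gamma|X|\ge1/2.\tag{4.2}$$

*Step 1: $X_0<0$ and $\sup_{k\ne0}|X_k|<|X_0|$.* Since $(z-1)\zeta=s$, (2.3) and (2.4) give $2\theta\operatorname{Re}((z-1)X)=1-R$. By (1.5),
$$X_1-X_0=\frac1{2\theta}.\tag{4.3}$$
Since $(1+z)\zeta$ is purely imaginary and $\operatorname{Re}((1+z)\bar L)=1+\cos\omega$, we also have $X_0+X_1=-G$, where $G=\langle(1+\cos\omega)/\Delta\rangle>0$. Therefore
$$X_0=-\frac1{4\theta}-\frac G2,\qquad|X_1|<|X_0|.$$

As $X_k\to0$, it suffices to show that $\max_k|X_k|$ is not attained at any $k\notin\{0,1\}$. For such $k$, comparing coefficients in $\Delta X=\gamma\zeta-\bar L$ gives
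$$\alpha X_k-\beta(X_{k-1}+X_{k+1})=\frac{2\gamma}{\pi(2k-1)}.$$
If the maximum were attained there, we would have
$$|X_0|\le|X_k|\le\frac{2\gamma}{3\pi(\alpha-2|\beta|)}.\tag{4.4}$$

For $\theta\le1$ we have $\alpha-2|\beta|=\gamma^2-1>\gamma\theta$. Then (4.4) gives $|X_0|<2/(3\pi\theta)<1/(4\theta)$, a contradiction.

For $\theta>1$, (2.5) gives $\alpha-2|\beta|\ge\frac37(\gamma^2-1)$. Then (4.4) yields $(\gamma^2-1)|X_0|\le14\gamma/(9\pi)<\gamma/2$. But now $\Delta\le\gamma^2-1$, so $G\ge1/(\gamma^2-1)$ and
$$(\gamma^2-1)|X_0|\ge\frac{\gamma^2-1}{4\theta}+\frac12=\frac\gamma2+\frac{(\gamma-1)(\gamma+1-2\theta)}{4\theta}>\frac\gamma2.$$
This is again a contradiction.

*Step 2: a periodic sequence with one negative entry per period.* Let $\omega_j=2\pi j/n$ and
$$u_k=\frac1n\sum_{j=1}^{n-1}X(\omega_j)e^{\mathrm ik\omega_j}.$$
This sequence is real and $n$-periodic. For fixed $k$, these Riemann sums tend to $X_k$ as $n\to\infty$. Summation by parts gives
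$$|u_k|\le\frac{C}{n|\sin(\pi k/n)|}\le\frac C{2|k|}\qquad(0<|k|\le n/2),$$
where $C=\max|X|+\int_0^{2\pi}|X'|\,d\omega$. By Step 1, for all large $n$ we have $u_k>u_0$ whenever $k\not\equiv0\pmod n$.

Choose $0<\varepsilon<1/n$ so small that $v_k=u_k-u_0-\varepsilon$ is positive for all these $k$. Then $v_0<0$. By (4.3),
$$t_n:=2\big((1-\theta)v_0+\theta v_1\big)=2\theta(u_1-u_0)-2\varepsilon\longrightarrow1.$$

*Step 3: the matrix.* Define $w$, $x^k$ and $y^k$ by (4.1). At $\omega_j$ with $1\le j<n$, the discrete Fourier transforms of $x^k$ and $y^k$ are $z^kX$ and $z^k(LX-t_n)$, respectively. Let $B$ be the circulant matrix whose eigenvalue on the vector $(e^{\mathrm il\omega_j})_{l=0}^{n-1}$ is
$$\frac{zX}{LX-t_n}\Big|_{\omega=\omega_j}\quad(1\le j<n),\qquad\frac1\gamma\quad(j=0).$$
The eigenvalues for $j$ and $n-j$ are conjugate, so $B$ is real. By (4.2), $B$ is well defined for large $n$, and $\|B\|_2\to1/\gamma<1/\theta$.

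All Fourier components of $x^{k+1}-By^k$ with $j\ne0$ vanish. The component with $j=0$ does not depend on $k$. Thus $(x^k)$ is a nonconstant periodic RGN sequence, and $r_*(\theta)\le1/\gamma$.

**Theorem 4.1.** *For $0<\theta\le3/2$, the root of (1.5) in $(1+\theta,1+2\theta)$ is unique and is at most $1+6\theta/5$. Moreover,*
$$r_*(\theta)=\frac1{\gamma_\theta}\qquad\text{for }\theta\in[0,3/2]\cup[5/2,\infty).$$
*For $3/2<\theta<5/2$,*
$$\frac1{1+6\theta/5}\le r_*(\theta)\le\frac1{\max\{1+\theta,2\theta-1\}},$$
*and the ratio of these bounds is at most $17/15$.*

*Proof.* Theorem 3.1 gives the lower bounds. Examples 4.1–4.3 give the upper bounds for $\theta>0$. For $\theta=0$, the equation $x-|x|=1$ has no solution, so the constant $1$ is optimal both here and in Theorem 3.3.

These arguments apply to every root supplied by Lemma 2.1. Each root therefore equals $1/r_*(\theta)$, which proves uniqueness. Theorem 3.1 also gives $1/r_*(\theta)\le1+6\theta/5$ for $\theta\le5/2$. Finally, the ratio of the two bounds is largest at $\theta=2$, where it is $17/15$. □

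**Remark 4.1.** We have $\sigma_\theta<1+\theta$ for $0<\theta\le3$, so Theorem 3.2 improves (1.3) on this range. Indeed, the expression defining $\sigma_\theta$ increases with $\gamma_\theta$ under (3.5), and $4/\pi>5/4$. For $0<\theta\le5/2$, the bound $\gamma_\theta\le1+6\theta/5$ gives $\sigma_\theta^2\le1+1.15\theta+0.94\theta^2$. For $5/2\le\theta\le3$ we get $\sigma_\theta^2\le1-2.75\theta+2.5\theta^2$. Both bounds are less than $(1+\theta)^2$ on their ranges. Table 2 compares the constants.

**Table 2.** Constants in the convergence conditions, rounded to three decimals.

| $\theta$ | $1/4$ | $1/2$ | $1$ | $3/2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|
| $1/(1+2\theta)$ in (1.4) | 0.667 | 0.500 | 0.333 | 0.250 | 0.167 | 0.143 |
| $1/\gamma_\theta$ in Theorem 3.1 (optimal) | 0.793 | 0.656 | 0.485 | 0.383 | 0.250 | 0.200 |
| $1/(1+\theta)$ in (1.3) | 0.800 | 0.667 | 0.500 | 0.400 | 0.286 | 0.250 |
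| $1/\sigma_\theta$ in Theorem 3.2 | 0.894 | 0.789 | 0.617 | 0.495 | 0.324 | 0.259 |

**Remark 4.2.** In Examples 4.1–4.3 the matrix $B$ is nonsingular, so multiplication by $B^{-1}$ turns them into examples for the AVE. They can also be made symmetric. The matrix
$$\tilde B=\frac12\begin{pmatrix}B+B^T&B-B^T\\B^T-B&-B-B^T\end{pmatrix}$$
maps $(y,y)$ to $(By,-By)$ and $(y,-y)$ to $(B^Ty,B^Ty)$. Hence $\|\tilde B\|_2=\|B\|_2$, and $(x^k,-x^k)$ is a cycle for $(I,\tilde B,(b,-b))$. When $\|B\|_2<1$, the matrix $H=(I-\tilde B)^{-1}(I+\tilde B)$ is symmetric positive definite and $(H+I)^{-1}(H-I)=\tilde B$. The same cycles therefore occur for symmetric positive definite LCPs.

## 5. Conclusion

We have determined the best dimension-independent bound on $\|A^{-1}B\|_2$ for global convergence of the RGN method for every $\theta\notin(3/2,5/2)$. For $0<\theta\le3/2$ the bound is approached by long cycles in which each iterate has one negative component. For $\theta\ge5/2$ it is attained by a scalar cycle with no sign change. For all $\theta\ge0$, the simple condition
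$$\|A^{-1}B\|_2<\frac1{\max\{1+6\theta/5,\ 2\theta-1\}}$$
is sufficient.

The exact value of $r_*(\theta)$ for $3/2<\theta<5/2$ remains open. We also do not claim that the constant in (3.8) or the rate in (3.6) is optimal.
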